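\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mass}[1]{\langle #1\rangle}
\newcommand{\SK}{S_{\rightarrow}}
\newcommand{\dm}{\delta_m}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf Matrix Deficiencies and the One-Way Secret Key Rate}
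\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
For finite random variables $S$, $Y$, $Z$ held by Alice, Bob and Eve, the minimum-synergy unique information $UI$ is known to bound the one-way secret key rate from above. We replace the couplings in its definition by positive semidefinite matrices. The resulting quantity, the matrix deficiency, never exceeds $UI$, still bounds the key rate of every finite source, and can be approximated in polynomial time. We show that no upper bound can improve on $UI$ by more than $\frac12\log|\Scal|$ bits, and that on an explicit family of sources the new bound improves on it by at least $\frac12\log|\Scal|-5$ bits. The new bound is within four bits of the key rate when $S$ is uniform and $Y$, $Z$ are balanced universal hashes of~$S$. If one of the three variables is binary, it vanishes exactly when the key rate does. It also induces a continuous nonnegative decomposition of the mutual information.
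\end{abstract}

\section{Introduction}
Let $S$, $Y$, $Z$ take values in finite sets $\Scal$, $\Ycal$, $\Zcal$ and have joint distribution~$P$. A nonnegative information decomposition~\cite{WB,BROJA} separates what $Y$ tells us about $S$ into unique, shared and complementary parts,
\begin{align}
I(S;Y)&=\widetilde{UI}(S;Y\backslash Z)+\widetilde{SI}(S;Y,Z),\label{eq:dec1}\\
I(S;Y|Z)&=\widetilde{UI}(S;Y\backslash Z)+\widetilde{CI}(S;Y,Z).\label{eq:dec2}
\end{align}
The last two parts should be symmetric in $Y$ and $Z$, which amounts to
\begin{align}\label{eq:cons}
I(S;Y)+\widetilde{UI}(S;Z\backslash Y)=I(S;Z)+\widetilde{UI}(S;Y\backslash Z).
\end{align}
Bertschinger et al.~\cite{BROJA} showed that such a decomposition arises from the \emph{minimum-synergy unique information}
\begin{align}\label{eq:UI}
UI(S;Y\backslash Z)=\min_{Q\in\Delta_P}I_Q(S;Y|Z),\qquad
\Delta_P=\{Q: Q_{SY}=P_{SY},\ Q_{SZ}=P_{SZ}\}.
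\end{align}
This quantity is zero precisely when the channel from $S$ to $Y$ is a degradation of the channel from $S$ to~$Z$.

Now give i.i.d.\ copies of $S$, $Y$ and $Z$ to Alice, Bob and Eve. The \emph{one-way secret key rate} $\SK(S;Y|Z)$ measures how many key bits per copy Alice and Bob can hide from Eve if Alice sends a single public message~\cite{Maurer,AC}. Banerjee, Olbrich, Jost and Rauh~\cite[Theorem~37]{BOJR} proved that
\begin{align}\label{eq:old}
\SK(S;Y|Z)\le UI(S;Y\backslash Z).
\end{align}
There is an exact formula for $\SK$~\cite{AC}, but it is a nonconcave maximization, and its feasible points certify only lower bounds. In contrast, \eqref{eq:UI} is a convex program whose feasible points certify upper bounds. It minimizes over couplings, in the manner of Sato's bound for broadcast channels~\cite{Sato}. Rauh et al.~\cite{RBOJ} later showed that $UI$ is also no larger than the intrinsic information, the reduced intrinsic information and the minimum intrinsic information. In a Gaussian setting, \eqref{eq:old} is an equality~\cite{SGP}. For general finite sources, $UI$ is the tightest efficiently computable upper bound on $\SK$ that we know of. A familiar pair of channels shows what it misses.

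\begin{example}\label{ex:bec}
Let $S$ be a uniform bit. Bob's bit $Y$ differs from $S$ with probability $\frac15$. Eve's symbol $Z$ equals $S$ with probability $\frac12$ and is an erasure $\mathtt e$ otherwise. Eve's best guess of $S$ fails with probability $\frac14>\frac15$, so she cannot simulate Bob, and $UI(S;Y\backslash Z)>0$. Nevertheless $\SK=0$, since her channel is less noisy than his~\cite{KM}. Eve could reproduce Bob's channel if she were allowed the signed weights
\[
\ell_0=(1.1,\,-0.1),\qquad \ell_{\mathtt e}=(0.5,\,0.5),\qquad \ell_1=(-0.1,\,1.1).
\]
Given $S$, the vector $\ell_Z$ has the same mean as the indicator vector of $Y$, and a smaller covariance.
\end{example}

Is there an efficiently computable bound that uses such certificates and is never worse than $UI$? Several earlier works come close to this question. Pauwels, Gisin and Renner~\cite{PGR} use the channels of Example~\ref{ex:bec} to construct bound information, and suggest replacing degradation by the less noisy order in the intrinsic information. Gomes and Figueiredo~\cite{GF} define shared information through that order. Both proposals involve a constraint for every input distribution. Zhu and Wang~\cite{ZW} certify that a quantum channel has zero capacity by means of a nonpositive map that is unbiased and contracts variances; see also Hirche~\cite{Hirche}. The weights in Example~\ref{ex:bec} are a classical instance of such a map, and we do not claim this criterion for a zero rate as new. Our aim is a quantitative bound for all finite sources. The main tool is a divergence between moment matrices, of the kind that Bach~\cite{Bach} uses to relax $f$-divergences.

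Our contributions are the following. All alphabets are finite and all logarithms are to base two.
\begin{itemize}
\item We define the \emph{matrix deficiency} $\dm$ by a convex program that reduces to~\eqref{eq:UI} on diagonal matrices. Our main result, Theorem~\ref{thm:main}, is that
\[
\SK(S;Y|Z)\le\dm(S;Y\backslash Z)\le UI(S;Y\backslash Z)
\]
for every source, and that $\dm$ can be approximated in polynomial time for rational~$P$.
\item We show that the gain can be as large as possible, up to an additive constant. The slack in~\eqref{eq:old} is at most $\frac12\log|\Scal|$, while points, lines and parabolas over a finite field give $\dm<4$ and $UI\ge\frac12\log|\Scal|-1$ (Theorem~\ref{thm:gap}). A second family has $\dm=0$ and $UI\ge\frac12\log|\Scal|-\log\log|\Scal|-5$ (Theorem~\ref{thm:zerogap}).
\item We prove two guarantees that $UI$ lacks. If $S$ is uniform and $Y$, $Z$ are balanced universal hashes of $S$, then $\dm-\SK<4$ (Theorem~\ref{thm:hash}). If any of $S$, $Y$, $Z$ is binary, then $\dm$ and $\SK$ vanish together (Theorem~\ref{thm:binary}).
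\end{itemize}
All proofs are deferred to the Appendix.

\section{Unique information and matrix deficiencies}
Write $\pi=P_S$, and regard $\kappa_s=P_{Y|S=s}$ and $\mu_s=P_{Z|S=s}$ as column vectors. Let $\one$ be the all-ones vector and $\preceq$ the semidefinite order on real symmetric matrices. The \emph{mass} of a matrix $A\succeq0$ is $\mass A=\one^\top A\one$. Any two matrices $A,B\succeq0$ can be written as
\begin{align}\label{eq:simdiag}
A=\sum_i a_i\,\xi_i\xi_i^\top,\qquad B=\sum_i b_i\,\xi_i\xi_i^\top,\qquad a_i,b_i\ge0,
\end{align}
with a common basis $(\xi_i)$. To see this, diagonalize $A$ relative to $A+B$ on the range of $A+B$ and complete to a basis.

\begin{definition}\label{def:D}
For $A,B\succeq0$ as in~\eqref{eq:simdiag}, let
\[
\Db(A\|B)=\sum_i(\one^\top\xi_i)^2\,a_i\log\frac{a_i}{b_i}.
\]
A term is $0$ if $(\one^\top\xi_i)^2a_i=0$, and otherwise it is $+\infty$ if $b_i=0$.
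\end{definition}

For invertible $B$ and $f(x)=x\log x$, this reads
\begin{align}\label{eq:persp}
\Db(A\|B)=\one^\top B^{1/2}f(B^{-1/2}AB^{-1/2})B^{1/2}\one .
\end{align}
Up to sign, $\Db$ is thus a matrix element of the relative operator entropy of Fujii and Kamei~\cite{FK}. The properties below are standard. We derive them from a variational formula of Kosaki's type~\cite{Kosaki} to keep the paper self-contained.

\begin{lemma}\label{lem:D}
The value $\Db(A\|B)$ does not depend on the choice of~\eqref{eq:simdiag}, and the following hold.
\begin{enumerate}
\item[(a)] For nonnegative vectors, $\Db(\diag p\|\diag r)=D(p\|r):=\sum_yp(y)\log\frac{p(y)}{r(y)}$.
\item[(b)] $\Db$ is positively homogeneous, subadditive and lower semicontinuous in the pair $(A,B)$. In particular, it is jointly convex.
\item[(c)] If $A\preceq A'$, $\mass A=\mass{A'}$ and $B\preceq B'$, then $\Db(A'\|B')\le\Db(A\|B)$.
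\item[(d)] For $c>0$, $\Db(A\|cB)=\Db(A\|B)-\mass A\log c$. If $A\preceq cB$, then $\Db(A\|B)\le\mass A\log c$. If $\mass A=0$, then $\Db(A\|B)=0$.
\item[(e)] $\Db(A\|B)\ge\mass A\log\frac{\mass A}{\mass B}$. Also $\Db(A\|B)\ge(\mass A-\mass B)\log e$, with equality only if $A\one=B\one$.
\item[(f)] If $T^\top\one=\one$, then $\Db(TAT^\top\|TBT^\top)\le\Db(A\|B)$.
\item[(g)] $\Db(A\otimes A'\|B\otimes B')=\mass{A'}\,\Db(A\|B)+\mass A\,\Db(A'\|B')$ when both divergences on the right are finite.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:dm}
The \emph{matrix deficiency} of $Z$ with respect to $Y$ is
\begin{align}\label{eq:dm}
\dm(S;Y\backslash Z)=\min_{M,N,\nu}\ \sum_{s,z}\Db\bigl(M_{sz}\,\big\|\,P(s,z)N_z\bigr).
\end{align}
Here $M_{sz}$ and $N_z$ are positive semidefinite $\Ycal\times\Ycal$ matrices, $\nu$ is a probability distribution on $\Scal\times\Ycal$, and for all $s$ and $z$,
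\begin{subequations}
\begin{align}
\mass{M_{sz}}&=P(s,z),\label{eq:c1}\\
\textstyle\sum_zM_{sz}&\preceq\diag P_{SY}(s,\cdot),\label{eq:c2}\\
\textstyle\sum_zP(s,z)N_z&\preceq\diag\nu(s,\cdot).\label{eq:c3}
\end{align}
\end{subequations}
\end{definition}

Like $UI$, the function $\dm$ depends only on $P_{SY}$ and $P_{SZ}$. The matrices $M_{sz}$ take the place of a coupling of Bob's and Eve's channels. The matrices $N_z$ take the place of a channel by which Eve imitates Bob. Values of $S$ or $Z$ with probability zero do not affect~\eqref{eq:dm}, and we discard them except when we vary~$P$.

\begin{proposition}\label{prop:diag}
The minimum in~\eqref{eq:dm} is attained and nonnegative. If all $M_{sz}$ and $N_z$ are required to be diagonal, its value becomes $UI(S;Y\backslash Z)$. Hence $0\le\dm\le UI$.
\end{proposition}

The off-diagonal entries make room for the signed weights of Example~\ref{ex:bec}.

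\begin{proposition}\label{prop:zero}
$\dm(S;Y\backslash Z)=0$ if and only if there are vectors $\ell_z\in\Rb^{\Ycal}$ with
\begin{align}\label{eq:shadow}
\one^\top\ell_z=1\quad\text{for all }z,\qquad
\sum_z\mu_s(z)\,\ell_z\ell_z^\top\preceq\diag\kappa_s\quad\text{for all }s.
\end{align}
\end{proposition}

The two sides of the inequality in~\eqref{eq:shadow} have equal mass, so their difference annihilates $\one$. Therefore~\eqref{eq:shadow} says that for every $a\in\Rb^\Ycal$ and every $s$, the estimator $\ell_Z^\top a$ has the same mean as $a(Y)$ given $S=s$, and no larger variance. Degradation is the case of nonnegative $\ell_z$.

The monotonicity properties that are proved for $UI$ in~\cite{BOJR} survive the relaxation.

\begin{proposition}\label{prop:mono}
The function $\dm$ does not increase when $S$ or $Y$ is passed through a channel, or when a function of $S$ is appended to both $Y$ and $Z$. It does not decrease when $Z$ is passed through a channel. It is subadditive over independent sources, and on fixed alphabets it is continuous in~$P$.
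\end{proposition}

\section{A nonnegative mutual information decomposition}
A pair of deficiencies is turned into a decomposition in~\cite{BOJR} by taking a maximum that enforces~\eqref{eq:cons}. The same construction applies here.

\begin{definition}
Let
\[
UI_m(S;Y\backslash Z)=\max\bigl\{\dm(S;Y\backslash Z),\ \dm(S;Z\backslash Y)+I(S;Y)-I(S;Z)\bigr\},
\]
and let $SI_m$ and $CI_m$ be determined by~\eqref{eq:dec1} and~\eqref{eq:dec2}.
\end{definition}

\begin{proposition}\label{prop:dec}
The functions $UI_m$, $SI_m$ and $CI_m$ are continuous and nonnegative. Moreover, $UI_m$ satisfies~\eqref{eq:cons}, and $\dm\le UI_m\le UI$.
\end{proposition}

\section{Bounds on the one-way secret key rate}
\subsection{$\dm$ is an upper bound on the one-way secret key rate}
In a one-way protocol, Alice computes a key and a public message from $S^n$, and Bob estimates the key from $Y^n$ and the message. As $n\to\infty$, Bob's error probability must vanish, and the key must become uniform and independent of the message and $Z^n$. The supremum of the achievable numbers of key bits per copy is $\SK(S;Y|Z)$. We use only the following characterization.

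\begin{theorem}[Ahlswede and Csisz\'ar {\cite[Theorem~1]{AC}}]\label{thm:AC}
$\SK(S;Y|Z)$ is the maximum of $I(U;Y|V)-I(U;Z|V)$ over finite random variables $U$, $V$ for which $UV-S-YZ$ is a Markov chain.
\end{theorem}

Our main result sharpens~\eqref{eq:old} and keeps it efficiently computable.

\begin{theorem}\label{thm:main}
For every distribution $P$ on finite alphabets,
\[
\SK(S;Y|Z)\ \le\ \dm(S;Y\backslash Z)\ \le\ UI_m(S;Y\backslash Z)\ \le\ UI(S;Y\backslash Z).
\]
If $P$ is given as a table of rational numbers, then $\dm$ and $UI_m$ can be computed to additive error $\epsilon$ in time polynomial in the length of the table and in $\log(1/\epsilon)$.
\end{theorem}

In~\cite{BOJR}, the bound~\eqref{eq:old} is deduced from monotonicity, additivity and asymptotic continuity. We do not know whether $\dm$ is additive. Our proof instead compares an arbitrary feasible point of~\eqref{eq:dm} directly with an arbitrary pair $(U,V)$.

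\subsection{The size of the improvement}
We first limit what any upper bound can gain over $UI$.

\begin{proposition}\label{prop:ceiling}
$UI\le\frac12\bigl(H(S)+\SK\bigr)$. In particular, $UI-\SK\le\frac12\log|\Scal|$.
\end{proposition}

Let $S$ be uniform on $\Scal$. We call $Y$ a \emph{balanced universal hash of $S$ with $n$ values} if $Y=(h,h(S))$, where $h:\Scal\to\{1,\dots,n\}$ is a random function independent of $S$ with two properties. Every realization of $h$ takes each value exactly $|\Scal|/n$ times, and $\Pr[h(s)=h(s')]\le1/n$ for all $s\ne s'$~\cite{CW}. Write $\log^+x=\max\{0,\log x\}$.

\begin{theorem}\label{thm:hash}
Let $S$ be uniform, and let $Y$ and $Z$ be balanced universal hashes of $S$ with $n_Y$ and $n_Z$ values. Then
\[
\log^+\frac{n_Y}{n_Z}\ \le\ \SK\ \le\ \dm\ \le\ UI_m\ \le\ \log^+\frac{n_Y}{n_Z}+\log15 .
\]
\end{theorem}

On this class, $UI$ can be off by nearly the full amount allowed by Proposition~\ref{prop:ceiling}.

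\begin{theorem}\label{thm:gap}
Let $q$ be a prime power. Let $S=(X,X')$ be uniform on $\Fb_q^2$, let $\alpha,\beta$ be uniform on $\Fb_q$, and let $S,\alpha,\beta$ be independent. Put
\[
Y=(\alpha,\ X'-X^2-\alpha X),\qquad Z=(\beta,\ X'-\beta X).
\]
All three alphabets have size $q^2$, and
\[
\dm\le UI_m\le\log15<4,\qquad UI\ge\tfrac12\log|\Scal|-1 .
\]
Thus $\dm$ and $UI_m$ improve on $UI$ by more than $\frac12\log|\Scal|-5$ bits.
\end{theorem}

Here Alice holds a point, Bob a random parabola through it, and Eve a random line through it. Spectral properties of point--line incidences have been applied to key agreement before, by G\"urp{\i}nar and Romashchenko~\cite{GR}.

\begin{remark}
In Theorem~\ref{thm:gap}, $Y-S-Z$ is a Markov chain, so $I(Y;Z)=I(S;Y)-I(S;Y|Z)\le1$. The two-way key rate is at least $I(S;Y)-I(Y;Z)\ge\log q-1$~\cite{Maurer}. No upper bound on the two-way rate of this source can therefore give a comparable improvement.
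\end{remark}

\subsection{Vanishing deficiencies and zero key rates}
In Example~\ref{ex:bec} we have $\dm=0<UI$. By continuity, $\dm<UI$ on an open set of distributions with $|\Scal|=|\Ycal|=2$ and $|\Zcal|=3$. The example is an instance of a general fact.

\begin{theorem}\label{thm:binary}
If $\min\{|\Scal|,|\Ycal|,|\Zcal|\}\le2$, then $\dm(S;Y\backslash Z)=0$ if and only if $\SK(S;Y|Z)=0$.
\end{theorem}

On large alphabets, $\dm$ can certify that no key exists while $UI$ is close to the largest value that Proposition~\ref{prop:ceiling} permits.

\begin{theorem}\label{thm:zerogap}
For every integer $k\ge2$ there is a source with $|\Scal|=4^k$ and $|\Ycal|,|\Zcal|\le8^k$ such that
\[
\SK=\dm=0,\qquad UI\ge\tfrac12\log|\Scal|-\log\log|\Scal|-5 .
\]
\end{theorem}

\section{Conclusion}
The minimum-synergy unique information is the restriction to diagonal matrices of a larger convex program. We showed that the larger program still bounds the one-way secret key rate and remains solvable in polynomial time. On suitable sources it removes all but a constant of the worst-case error of $UI$, which we determined to be $\frac12\log|\Scal|-O(1)$.

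We do not claim that $\dm$ equals $\SK$ in general, or that it is strictly below $UI$ whenever~\eqref{eq:old} is strict. Like $UI$, it does not bound the two-way rate. It would be interesting to know the worst-case error of $\dm$, and whether $\dm$ is additive.

\section*{APPENDIX}
\subsection*{A. Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
For $t>0$ let
\[
G_t(A,B)=\min_x\bigl\{(\one-x)^\top A(\one-x)+t\,x^\top Bx\bigr\}.
\]
In the coordinates $\xi_i^\top x$ the minimization separates, and $G_t=\sum_i(\one^\top\xi_i)^2\,ta_ib_i/(a_i+tb_i)$ with $0/0=0$. Also $\mass A=\sum_i(\one^\top\xi_i)^2a_i$. Since $\int_0^\infty\bigl(\frac a{1+t}-\frac{ab}{a+tb}\bigr)dt=a\ln\frac ab$, including the boundary cases, we obtain
\begin{align}\label{eq:kosaki}
\Db(A\|B)=\log e\int_0^\infty\Bigl(\frac{\mass A}{1+t}-\frac{G_t(A,B)}t\Bigr)dt .
\end{align}
So $\Db$ is well defined.

As a minimum of linear functions of $(A,B)$, $G_t$ is homogeneous, superadditive and upper semicontinuous. It is also nondecreasing in each argument. The choice $x=\one/(1+t)$ shows that the integrand in~\eqref{eq:kosaki} is at least $(\mass A-\mass B)/(1+t)^2$, so Fatou's lemma applies. This proves (b) and (c). For (f), replacing $(A,B)$ by $(TAT^\top,TBT^\top)$ preserves the masses and restricts $x$ to the range of $T^\top$, which can only increase $G_t$.

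Parts (a) and (g), and the first and last claims of (d), are immediate from Definition~\ref{def:D}. If $A\preceq cB$, then $\Db(A\|B)\le\Db(A\|A/c)=\mass A\log c$ by (c). The first bound in (e) is the log-sum inequality. The second follows from $a\ln(a/b)\ge a-b$. Equality forces $a_i=b_i$ whenever $\one^\top\xi_i\ne0$, and then $A\one=B\one$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
The constraints imply $M_{sz}\preceq I$ and $P(z)N_z\preceq I$. The feasible set is therefore compact, and the minimum is attained by Lemma~\ref{lem:D}(b). By Lemma~\ref{lem:D}(e) and~\eqref{eq:c3},
\begin{align}\label{eq:nonneg}
\sum_{s,z}\Db(M_{sz}\|P(s,z)N_z)\ge\Bigl(1-\sum_{s,z}P(s,z)\mass{N_z}\Bigr)\log e\ge0 .
\end{align}
Diagonal matrices $M_{sz}=\diag Q(s,\cdot,z)$ satisfy~\eqref{eq:c1} and~\eqref{eq:c2} exactly when $Q\in\Delta_P$, because equal masses force equality in~\eqref{eq:c2}. For diagonal $N_z$, put $R(y,z)=P(z)N_z(y,y)$. This vector has total mass at most one by~\eqref{eq:c3}. The objective equals $I_Q(S;Y|Z)+D(Q_{YZ}\|R)\ge I_Q(S;Y|Z)$. Equality holds for the feasible choice $N_z=\diag Q_{Y|Z=z}$ and $\nu(s,y)=\sum_zP(s,z)Q(y|z)$.
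\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Given~\eqref{eq:shadow}, take $N_z=\ell_z\ell_z^\top$, $M_{sz}=P(s,z)N_z$ and $\nu=P_{SY}$. This point is feasible and has value zero.

Conversely, if $\dm=0$, an optimal point gives equality throughout~\eqref{eq:nonneg}. By Lemma~\ref{lem:D}(e), $M_{sz}\one=P(s,z)\ell_z$ with $\ell_z=N_z\one$. Then~\eqref{eq:c1} gives $\one^\top\ell_z=1$. If $P(s,z)>0$, the Cauchy--Schwarz inequality gives
\[
M_{sz}\succeq\frac{(M_{sz}\one)(M_{sz}\one)^\top}{\mass{M_{sz}}}=P(s,z)\ell_z\ell_z^\top .
\]
Sum over $z$ and use~\eqref{eq:c2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Let $(M,N,\nu)$ be optimal for $P$. In each of the next three cases we give a feasible point for the new source whose value is no larger.

If $S'$ is generated from $S$, take $M'_{s'z}=\sum_sP(s'|s)M_{sz}$ and $\nu'(s',y)=\sum_sP(s'|s)\nu(s,y)$. Keep $N$, and use Lemma~\ref{lem:D}(b).

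If $Y'$ is generated from $Y$, put $T(y',y)=P(y'|y)$. Take $TM_{sz}T^\top$, $TN_zT^\top$ and $T\nu(s,\cdot)$. Jensen's inequality gives $T(\diag p)T^\top\preceq\diag(Tp)$ for $p\ge0$, so this point is feasible, and Lemma~\ref{lem:D}(f) applies.

If $v=f(S)$ is announced, let $E_v$ be the diagonal matrix with a single one in position $v$. Take $N'_{(z,v)}=N_z\otimes E_v$. For $v=f(s)$ take $M'_{s,(z,v)}=M_{sz}\otimes E_v$ and $\nu'(s,y,v)=\nu(s,y)$, and for other $v$ take zero. The value is unchanged by Lemma~\ref{lem:D}(g).

Next, let $Z'$ be generated from $Z$, and let $(M',N',\nu)$ be optimal for $Z'$. Put $M_{sz}=\sum_{z'}P(z|s,z')M'_{sz'}$, where the sum runs over $P(s,z')>0$, and $N_z=\sum_{z'}P(z'|z)N'_{z'}$. Then $P(s,z)N_z=\sum_{z'}P(z|s,z')P(s,z')N'_{z'}$. So $(M,N,\nu)$ is feasible for $Z$, and its value is no larger by Lemma~\ref{lem:D}(b).

Subadditivity follows by taking tensor products of optimal points and using Lemma~\ref{lem:D}(g).

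For continuity, let $P_n\to P$. Write $P_n=(1-\epsilon)P+\epsilon R$, where $0<\epsilon=\epsilon_n\to0$ and $R=R_n$ is a distribution. Let $(M,N,\nu)$ be optimal for $P$, with $N_z\preceq CI$ for all $z$. Put $K=1-\epsilon+\epsilon(C+1)|\Ycal|$ and
\[
M'_{sz}=(1-\epsilon)M_{sz}+\epsilon\diag R(s,\cdot,z),\qquad N'_z=\frac{N_z+\epsilon I}K,\qquad
\nu'(s,y)=\frac{(1-\epsilon)\nu(s,y)+\epsilon CR(s)+\epsilon P_n(s)}K .
\]
This point is feasible for $P_n$. We have $N_z\preceq KN'_z$ and $\diag R(s,\cdot,z)\preceq(K/\epsilon)R(s,z)N'_z$. By Lemma~\ref{lem:D}(b)--(d), its value is at most $(1-\epsilon)\dm(P)+\log K+\epsilon\log(1/\epsilon)$. Hence $\limsup\dm(P_n)\le\dm(P)$.

For the reverse inequality, take optimal points for $P_n$ along a subsequence that realizes $\liminf\dm(P_n)$. Refine it so that $M$, $\nu$ and all $N_z$ with $P(z)>0$ converge. With $N_z=0$ for the other $z$, the limit is feasible for $P$. The terms with $P(z)>0$ are lower semicontinuous. For each other $z$, Lemma~\ref{lem:D}(b),(e) and $P_n(z)\mass{N_z}\le1$ bound the sum over $s$ from below by $P_n(z)\log P_n(z)$, which tends to zero. Hence $\liminf\dm(P_n)\ge\dm(P)$.
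\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
For $UI_m$, both sides of~\eqref{eq:cons} equal
$\max\{I(S;Z)+\dm(S;Y\backslash Z),\,I(S;Y)+\dm(S;Z\backslash Y)\}$.
Since $\dm\le UI$ and $UI$ satisfies~\eqref{eq:cons}, both entries in the definition of $UI_m$ are at most $UI(S;Y\backslash Z)$. Nonnegativity follows from $\dm\ge0$ and $UI\le\min\{I(S;Y),I(S;Y|Z)\}$~\cite{BROJA}. Continuity follows from Proposition~\ref{prop:mono}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last two inequalities are in Proposition~\ref{prop:dec}, and the running time is treated in Appendix~B. It remains to prove $\SK\le\dm$.

Let $(M,N,\nu)$ be optimal in~\eqref{eq:dm}, and let $UV-S-YZ$ be a Markov chain. Define a probability distribution by $\bar\nu(v,y)=\sum_sP(v|s)\nu(s,y)$. Fix $(u,v)$ with $P(u,v)>0$, and put
\[
A_z=\sum_sP(u,v|s)M_{sz},\qquad B_z=P(u|v)P(v,z)N_z,\qquad p=P_{UVY}(u,v,\cdot),\qquad r=P(u|v)\,\bar\nu(v,\cdot).
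\]
The Markov property and the constraints~\eqref{eq:c1}--\eqref{eq:c3} give
\[
\mass{A_z}=P(u,v,z),\qquad\sum_zA_z\preceq\diag p,\qquad\sum_zB_z\preceq\diag r .
\]
Both $\sum_zA_z$ and $\diag p$ have mass $P(u,v)$. By Lemma~\ref{lem:D}(a), (c) and (b), in this order,
\begin{align}\label{eq:step1}
D(p\|r)\le\Db\Bigl(\sum_zA_z\,\Big\|\,\sum_zB_z\Bigr)\le\sum_z\Db(A_z\|B_z).
\end{align}
If $P(u,v,z)>0$, then $B_z=\frac{P(u|v)}{P(u|v,z)}P(u,v,z)N_z$, and $P(u,v,z)=\sum_sP(u,v|s)P(s,z)$. Lemma~\ref{lem:D}(d) and (b) give
\begin{align}
\Db(A_z\|B_z)&=P(u,v,z)\log\frac{P(u|v,z)}{P(u|v)}+\Db\bigl(A_z\,\|\,P(u,v,z)N_z\bigr)\notag\\
&\le P(u,v,z)\log\frac{P(u|v,z)}{P(u|v)}+\sum_sP(u,v|s)\,\Db\bigl(M_{sz}\,\|\,P(s,z)N_z\bigr).\label{eq:step2}
\end{align}
If $P(u,v,z)=0$, every term in~\eqref{eq:step2} is zero by Lemma~\ref{lem:D}(d), so the inequality still holds.

Insert~\eqref{eq:step2} into~\eqref{eq:step1} and sum over $(u,v)$. The left side sums to $I(U;Y|V)+D(P_{VY}\|\bar\nu)$, and the right side sums to $I(U;Z|V)+\dm$. Since $D(P_{VY}\|\bar\nu)\ge0$, we get $I(U;Y|V)-I(U;Z|V)\le\dm$. Theorem~\ref{thm:AC} completes the proof.
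\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
We have $UI\le I(S;Y)$ and $UI\le H(S|Z)$. Adding these gives $2\,UI\le H(S)+I(S;Y)-I(S;Z)$. Theorem~\ref{thm:AC} with $U=S$ and constant $V$ gives $I(S;Y)-I(S;Z)\le\SK$.
\end{proof}

The proofs of Theorems~\ref{thm:hash} and~\ref{thm:zerogap} use the usual spectral estimate for universal hashing.

\begin{lemma}\label{lem:spec}
Let $S$ be uniform and let $Y$ be a balanced universal hash of $S$ with $n$ values. Put $\omega=P_Y$ and $w_s=\kappa_s-\omega$. Then $\sum_s(w_s^\top a)^2\le2n\Var_\omega(a)$ for all $a\in\Rb^\Ycal$.
\end{lemma}
\begin{proof}
Let $d=|\Scal|$ and $\phi(s)=w_s^\top a$, so that $\sum_s\phi(s)=0$. Consider the symmetric matrix $C(s,s')=\Pr[h(s)=h(s')]-1/n$. Its rows sum to zero because $h$ is balanced. Its diagonal entries are at most one, and its other entries are nonpositive. So its absolute row sums are at most $2$, and $C\preceq2I$. Given $Y$, the variable $S$ is uniform on $d/n$ points, and therefore
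\[
\Eb\bigl[\Eb[\phi(S)|Y]^2\bigr]=\frac n{d^2}\sum_{s,s'}\Pr[h(s)=h(s')]\,\phi(s)\phi(s')=\frac n{d^2}\,\phi^\top C\phi\le\frac{2n}{d^2}\|\phi\|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\|\phi\|^2=d\,\Eb\bigl[\Eb[\phi(S)|Y]\,(a(Y)-\omega^\top a)\bigr]\le\sqrt{2n\|\phi\|^2\Var_\omega(a)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hash}]
Since $I(S;Y)=\log n_Y$ and $I(S;Z)=\log n_Z$, the lower bound follows from Theorem~\ref{thm:AC}.

For the upper bound, let $\omega$ and $w_s$ be as in Lemma~\ref{lem:spec}. For a value $z=(g,j)$ of $Z$, write $s\in z$ if $g(s)=j$. Put $c=\min\{1,n_Z/(2n_Y)\}$ and
\[
M_{sz}=P(s,z)\kappa_s\kappa_s^\top,\qquad
N_z=\frac15\Bigl(\omega\omega^\top+c\sum_{s'\in z}w_{s'}w_{s'}^\top\Bigr),\qquad
\nu(s,\cdot)=\pi(s)\,\frac{3\omega+2\kappa_s}5 .
\]
Constraint~\eqref{eq:c1} is clear, and~\eqref{eq:c2} holds because $\kappa_s\kappa_s^\top\preceq\diag\kappa_s$. Given $S=s$, each $s'\ne s$ lies in $Z$ with probability at most $1/n_Z$. For $a\in\Rb^\Ycal$, Lemma~\ref{lem:spec} thus gives
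\begin{align*}
5\sum_z\mu_s(z)\,a^\top N_za
&\le(\omega^\top a)^2+(w_s^\top a)^2+\frac c{n_Z}\,2n_Y\Var_\omega(a)\\
&\le\Eb_\omega[a^2]+(\kappa_s^\top a-\omega^\top a)^2
\ \le\ 3\,\Eb_\omega[a^2]+2\,\Eb_{\kappa_s}[a^2].
\end{align*}
This is~\eqref{eq:c3}. If $P(s,z)>0$, then $s\in z$, and the Cauchy--Schwarz inequality gives
\[
(\kappa_s^\top a)^2\le\Bigl(1+\frac1c\Bigr)\bigl((\omega^\top a)^2+c\,(w_s^\top a)^2\bigr)\le5\Bigl(1+\frac1c\Bigr)a^\top N_za .
\]
So $M_{sz}\preceq5(1+1/c)P(s,z)N_z$. By Lemma~\ref{lem:D}(d),
\[
\dm(S;Y\backslash Z)\le\log\bigl(5(1+1/c)\bigr)\le\log^+(n_Y/n_Z)+\log15 .
\]
The same bound holds with $Y$ and $Z$ exchanged. The bound on $UI_m$ follows, because $\log^+(n_Z/n_Y)+\log(n_Y/n_Z)=\log^+(n_Y/n_Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Both hash families are balanced with $q$ values. In each family, two distinct points with the same first coordinate never collide, and two points with different first coordinates collide for exactly one of the $q$ seeds. Theorem~\ref{thm:hash} gives $UI_m\le\log15$.

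Under any $Q\in\Delta_P$, the point $S$ lies almost surely on the parabola described by $Y$ and on the line described by $Z$. These curves meet in at most two points. Hence $I_Q(S;Y|Z)=H(S|Z)-H_Q(S|YZ)\ge\log q-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
One implication is Theorem~\ref{thm:main}. For the other, assume $\SK=0$ and discard all symbols of probability zero. For a family $x=(x_s)$ of numbers, vectors or matrices, write $x[y]=\sum_s\kappa_s(y)x_s$ and $x[z]=\sum_s\mu_s(z)x_s$.

\emph{Step 1.} We recall the $\chi^2$ form of the less noisy order~\cite{vanDijk,MP}:
\begin{align}\label{eq:chi}
\sum_y\frac{v[y]^2}{w[y]}\le\sum_z\frac{v[z]^2}{w[z]}\qquad\text{for all }v\in\Rb^\Scal,\ w\in(0,\infty)^\Scal .
\end{align}
Since $\pi$ has full support, any distribution on $\Scal$ occurs as $P_{S|V=0}$ for some binary $V$ with $P(V=0)>0$. Taking $U$ constant on $V=1$ in Theorem~\ref{thm:AC}, we see that $I(U;Y)\le I(U;Z)$ for every joint distribution of $U$ and the channel input. Hence $H(Z)-H(Y)$ is concave in the input distribution. Its second derivative at a distribution $w$, in a direction $v$ with $\sum_sv_s=0$, gives~\eqref{eq:chi} for such $v$ and $w$. Adding $cw$ to $v$ adds $c^2$ to both sides, and both sides are homogeneous in $w$. This proves~\eqref{eq:chi}.

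\emph{Step 2.} Suppose that $|\Ycal|\le2$ or $|\Scal|\le2$. The case $|\Ycal|=1$ is trivial, so let $k=|\Ycal|-1\ge1$. Let $a(y)\in\Rb^k$ be the indicator vector of $y$ with its last coordinate removed. It suffices to find $b:\Zcal\to\Rb^k$ such that, for all $s$,
\[
\Eb[b(Z)|s]=\Eb[a(Y)|s],\qquad\Eb[b(Z)b(Z)^\top|s]\preceq\Eb[a(Y)a(Y)^\top|s].
\]
Indeed, the affine map $b\mapsto(b,1-\one^\top b)$ preserves equality of means and the order of covariances, so it turns $b(z)$ into vectors $\ell_z$ that satisfy~\eqref{eq:shadow}.

Let $\mathcal C$ be the set of families $(m_s,X_s)_s$ such that $m_s=\Eb[b(Z)|s]$ and $X_s\succeq\Eb[b(Z)b(Z)^\top|s]$ for some $b$. This set is convex. It is closed because bounded $X_s$ force bounded $b$. Suppose that the moments of $a(Y)$ do not lie in $\mathcal C$. Then some functional $\sum_s(\tr W_sX_s-2v_s^\top m_s)$, with symmetric $W_s$, is strictly smaller at these moments than its infimum over $\mathcal C$. The infimum is finite, so $W_s\succeq0$. Adding a small multiple of $I$ to each $W_s$ keeps the strict inequality, so we may assume $W_s\succ0$.

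By completing squares, the infimum is $-\sum_zv[z]^\top W[z]^{-1}v[z]$, and the value at the moments of $a(Y)$ is at least $-\sum_yv[y]^\top W[y]^{-1}v[y]$. Thus
\[
\sum_yv[y]^\top W[y]^{-1}v[y]>\sum_zv[z]^\top W[z]^{-1}v[z].
\]
Since $k=1$ or $|\Scal|\le2$, there is an invertible $T$ that makes all $TW_sT^\top$ diagonal. Replacing $(v_s,W_s)$ by $(Tv_s,TW_sT^\top)$ changes neither side and splits each into $k$ scalar sums. This contradicts~\eqref{eq:chi}.

\emph{Step 3.} Suppose that $|\Zcal|\le2$. There are inputs $s_0,s_1$ such that each $\mu_s$ is a convex combination of $\mu_{s_0}$ and $\mu_{s_1}$. By~\eqref{eq:chi}, every linear relation among the $\mu_s$ also holds among the $\kappa_s$. So $\kappa_s$ is the same combination of $\kappa_{s_0}$ and $\kappa_{s_1}$. In particular, every output symbol is possible under $s_0$ or $s_1$. Letting the other weights $w_s$ tend to zero shows that~\eqref{eq:chi} holds on the input set $\{s_0,s_1\}$. Step~2 gives vectors $\ell_z$ that satisfy~\eqref{eq:shadow} for these inputs, and hence for all $s$ by linearity.

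In each case Proposition~\ref{prop:zero} gives $\dm=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zerogap}]
Let $q=2^k$, let $t$ be the power of two with $k\le t<2k$, and let $\epsilon=2/t$. Let $\tau$ be an $\Fb_2$-linear map from $\Fb_q$ onto a space with $n=q/t$ elements. Take $S$ uniform on $\Fb_q^2$, and let
\[
h(x,x')=\tau\bigl(\gamma(x'-x^3)-\alpha x\bigr),
\]
with $\alpha$ uniform on $\Fb_q$, $\gamma$ uniform on $\Fb_q\setminus\{0\}$, and $S,\alpha,\gamma$ independent. For each fixed $x$, every realization of $h(x,\cdot)$ takes each value $t$ times. Two distinct points collide with probability $t/q$ if their first coordinates differ, and with probability $(t-1)/(q-1)\le t/q$ otherwise. So $Y_0=(h,h(S))$ is a balanced universal hash with $n$ values. Let $\omega$ be its distribution.

Bob's variable $Y$ equals $Y_0$ with probability $1-\epsilon$, and is an independent sample from $\omega$ otherwise. Given $S=(x,x')$, Eve's variable $Z$ is uniform among the polynomials $g$ of degree at most two with $g(x)=x'$. Both alphabets have size at most $q^3$.

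Put $w_s=\kappa_s-\omega$. This is $1-\epsilon$ times the corresponding vector for $Y_0$, so the bound of Lemma~\ref{lem:spec} holds for it. Since each $h(x,\cdot)$ is balanced, $\sum_{x'}w_{(x,x')}=0$ for every $x$. Define
\[
\ell_g=\omega+\sum_{\zeta\in\Fb_q}w_{(\zeta,g(\zeta))},
\]
so that $\one^\top\ell_g=1$. Given $S=s=(x,x')$, the values $Z(\zeta)$ for $\zeta\ne x$ are uniform and pairwise independent. Therefore $\Eb[\ell_Z|s]=\omega+w_s=\kappa_s$, and for every $a\in\Rb^\Ycal$,
\[
\Var(\ell_Z^\top a\,|\,s)\le\frac1q\sum_{s'}(w_{s'}^\top a)^2\le\frac{2n}q\Var_\omega(a)=\epsilon\Var_\omega(a)\le\Var_{\kappa_s}(a).
\]
The last step uses $\kappa_s\ge\epsilon\omega$. So~\eqref{eq:shadow} holds, and $\SK=\dm=0$.

A value $(h,j)$ of $Y$ describes the set $h^{-1}(j)$, which is a union of $t$ graphs of monic cubics. This set meets the graph of any $g$ in at most $3t$ points. Under any $Q\in\Delta_P$, the point $S$ lies on the graph of $Z$, and it lies in the set described by $Y$ with probability at least $1-\epsilon$. Conditioning on whether the latter event occurs gives
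\[
H_Q(S|YZ)\le1+\log(3t)+\epsilon\log q\le\log k+6 .
\]
Since $H(S|Z)=k$, we get $UI\ge k-\log k-6$. This is the claim, because $\log|\Scal|=2k$.
\end{proof}

\subsection*{B. The optimization problem}
By Lemma~\ref{lem:D}(b), \eqref{eq:dm} is a convex program. It has $O(|\Scal||\Zcal||\Ycal|^2)$ real variables, and by~\eqref{eq:persp} it can be posed over the operator relative entropy cone~\cite{FSP}. We now prove the running time claimed in Theorem~\ref{thm:main}. We use the following consequence of the ellipsoid method~\cite[Section~4.3]{GLS}: a linear function can be minimized to error $\epsilon$ over a convex body in oracle-polynomial time, given a weak membership oracle, a ball inside the body and a ball around it. Below, ``poly'' denotes a polynomial in the input length.

We may set $M_{sz}=0$ when $P(s,z)=0$. The slack in~\eqref{eq:c2} is positive semidefinite with mass zero. By Lemma~\ref{lem:D}(c), adding it to one of the remaining $M_{sz}$ does not increase the objective $F$. We may therefore impose equality in~\eqref{eq:c2}. That constraint also confines $M_{sz}$ to the support of $\kappa_s$.

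The variables now range over a rational affine space, which we parametrize by linear algebra. The remaining constraints are $M_{sz}\succeq0$ on the support of $\kappa_s$, $N_z\succeq0$, and~\eqref{eq:c3}. They hold strictly, with margin $2^{-\mathrm{poly}}$, at the point $x_0$ given by
\[
M_{sz}=P(s,z)\diag\kappa_s,\qquad N_z=\frac I{2|\Ycal|},\qquad\nu(s,y)=\frac{\pi(s)}{|\Ycal|}.
\]
On a ball of radius $2^{-\mathrm{poly}}$ around $x_0$ we have $M_{sz}\preceq8|\Ycal|P(s,z)N_z$, and so $F\le\log(8|\Ycal|)$. Let $\Omega$ be the set of strictly feasible points. Mixing an optimal point with $x_0$ and using convexity shows that $\inf_\Omega F=\dm$.

Put $\theta_0=\lceil\log(8|\Ycal|)\rceil+1$, and consider the closure of $\{(x,\theta):x\in\Omega,\ F(x)\le\theta\le\theta_0+1\}$. This convex body contains a ball of radius $2^{-\mathrm{poly}}$ around $(x_0,\theta_0)$. It lies in a ball of radius $2^{\mathrm{poly}}$, since $F\ge0$, $M_{sz}\preceq I$ and $P(z)N_z\preceq I$.

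For rational $x$, membership in $\Omega$ can be decided exactly in polynomial time. If $x\notin\Omega$, then $(x,\theta)$ is not an interior point of the body. If $x\in\Omega$, the eigenvalues of each $N_z$ are at least $2^{-\mathrm{poly}}$, where the input now includes $x$. Then~\eqref{eq:persp} yields $F(x)$ to any prescribed number of bits in polynomial time. This gives the weak membership oracle, and minimizing $\theta$ approximates $\dm$. A second run with $Y$ and $Z$ exchanged gives $UI_m$.\hfill$\square$

\end{document}
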